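\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb,mathtools}

\newcommand{\mcal}[1]{\mathcal{#1}}
\newcommand{\Exp}{\mathbb{E}}
\newcommand{\Ind}{\mathbb{I}}
\newcommand{\lst}{\leq_{\rm st}}
\newcommand{\lr}{\leq_{\rm r}}
\newcommand{\ltp}{\leq_{\rm tp}}
\newcommand{\lmix}{\leq_{\rm m}}
\newcommand{\cs}{c_{\rm s}}
\newcommand{\ca}{c_{\rm a}}
\newcommand{\rmA}{{\rm A}}
\newcommand{\rmC}{{\rm C}}
\newcommand{\rmQ}{{\rm Q}}
\newcommand{\rmR}{{\rm R}}
\newcommand{\rmP}{{\rm P}}
\newcommand{\rmX}{{\rm X}}

\newtheorem{lem}{Lemma}
\newtheorem{defin}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{assum}{Assumption}

\title{\LARGE \bf Pathwise Monotonicity in Transmission Scheduling over\\ Hidden TP2 Channels with Unreliable Acknowledgments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

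\begin{abstract}
This paper concerns a sensor that schedules transmissions to a remote estimator over a channel with finitely many hidden modes.
The mode kernels are totally positive of order two (TP2), and higher modes lose more packets.
It is known that the discounted value function increases with the holding time and with the mode belief, provided that acknowledgments are reliable and a stability condition holds.
We remove both provisos and strengthen the conclusion.
The acknowledgment link may be any memoryless finite-alphabet channel, so the holding time is hidden as well.
We order the joint beliefs and show that a scheduler with the better belief can reproduce the actions of any policy used at the worse one, with an estimation error that is almost surely no larger at any time.
Monotonicity follows for discounted, average, risk-sensitive, and constrained criteria alike, and so does a threshold rule for optimal stopping.
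On a class of beliefs containing all those reachable from a known holding time, our order is exactly the one for which this comparison holds in every such model.
If the kernels may vary in time, neither the likelihood ratio order nor TP2 can be weakened, even for the discounted cost with reliable acknowledgments.
\end{abstract}

\section{INTRODUCTION}

A remote estimator fed through a wireless link loses accuracy with every dropped packet~\cite{sinopoli}, and the sensor has to decide how much power or bandwidth to spend against such losses.
When the state of the link is visible, this decision problem has a well-understood structure.
Its value function grows with the holding time, which is the age of the last delivered packet, and with the severity of the channel mode.
Threshold policies have been derived from these facts~\cite{leong,wei}.

A hidden mode turns the problem into a partially observable Markov decision process (POMDP).
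The classical monotonicity theory for POMDPs~\cite{lovejoy,rieder} asks for kernels that are totally positive of order two (TP2), and the holding-time kernel is not~\cite{liu}.
Sasahara~\cite{sasahara} bypassed this obstacle by state-space folding, which replaces the next holding time by the binary outcome of the transmission.
For two modes with a TP2 kernel, \cite[Theorem~1]{sasahara} shows that the value function increases with the holding time and with the belief.
Mitsuhashi and Sasahara~\cite[Theorem~1]{mitsuhashi} extended this to finitely many modes under the monotone likelihood ratio (MLR) order.
To our knowledge, theirs is the strongest result available.

Both theorems concern the discounted cost.
Both impose a stability condition on every mode and action, which forbids an idle action when the plant is unstable.
Above all, both need every acknowledgment (ACK) to arrive, because folding reconstructs the holding time from the feedback.
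Structural results under imperfect ACKs do exist, such as monotonicity in the battery level~\cite{nourian} and optimality of symmetric event triggers~\cite{soleymani}, but they do not compare beliefs about a hidden mode.

We keep only the order assumptions of~\cite{sasahara,mitsuhashi}, namely TP2 mode kernels and success probabilities that decrease with the mode, and prove the following.
\begin{itemize}
\item Monotonicity holds for every memoryless finite-alphabet ACK link, without a stability condition, and along sample paths (Theorem~\ref{thm:main}). Beliefs are compared in a \emph{mixed order}, which is MLR in the mode and first-order dominance in the holding time given the mode.
\item Among beliefs in which the holding time stochastically increases with the mode, no larger order has this property. When time-varying kernels are admitted, MLR and TP2 are needed already for the discounted cost with reliable ACKs (Theorem~\ref{thm:necessity}).
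\item In time-invariant models, optimal stopping retains its threshold structure under unreliable ACKs (Theorem~\ref{thm:threshold}).
\end{itemize}
For a known initial error, the sample-path comparison also covers delayed ACKs, raw measurements, several sensors, unquantized Gauss--Markov fading, and a class of semi-Markov channels (Prop.~\ref{prop:extensions}).

Our device is \emph{virtual feedback}: the better-placed scheduler degrades its own ACKs until they are distributed as those of the worse-placed one.
It combines several known ideas.
Working with transmission outcomes instead of holding times comes from~\cite{sasahara}.
The multivariate TP2 order~\cite{holley,karlin} was applied to partially observed control by Rieder~\cite{rieder}.
Simulating one experiment from another goes back to Blackwell~\cite{blackwell}, and stepwise monotone coupling is treated in~\cite{kamae}.

Section~\ref{sec:pre} collects facts on stochastic orders, and Section~\ref{sec:prob} sets up the model.
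Section~\ref{sec:mono} contains the results, Section~\ref{sec:num} works through two examples, and Section~\ref{sec:conc} closes with an open question.

\emph{Notation:}
We write $x_{s:t}=(x_s,\ldots,x_t)$ and use $\Ind$ for indicators.
Vectors are ordered componentwise, with minimum $x\wedge y$ and maximum $x\vee y$.
The symbol $\preceq$ is the semidefinite order, and $\rho$ is the spectral radius.
Monotonicity is always meant weakly.

\section{Mathematical Preliminaries}
\label{sec:pre}

In this section, functions are defined on a finite product of closed subsets of $\mathbb{R}$.
Integrals are taken with respect to a product of $\sigma$-finite measures, with counting measure on discrete factors.

\begin{defin}
For distributions $p$ and $p'$, we write $p\lst p'$ if $\Exp_p[v]\leq\Exp_{p'}[v]$ for all bounded increasing measurable $v$.
For nonnegative functions $f$ and $f'$, we write $f\ltp f'$ if
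\[
 f(x\wedge y)f'(x\vee y)\geq f(x)f'(y)\quad\text{for all } x,y.
\]
A function with $f\ltp f$ is called multivariate TP2 (MTP2).
\end{defin}

In one variable, $\ltp$ is the MLR order, denoted by $\lr$, and every nonnegative function is MTP2.
In two variables, MTP2 is TP2.
The relation $\ltp$ persists when dummy variables are added.

\begin{lem}\label{lem:tp}
Let $f\ltp f'$.
\begin{itemize}
\item[(a)] If $g\ltp g'$, then $fg\ltp f'g'$.
\item[(b)] If some coordinates are fixed at $z$ in $f$ and at $z'\geq z$ in $f'$, then $f(\cdot,z)\ltp f'(\cdot,z')$.
\item[(c)] If $f$ and $f'$ have finite positive integrals, the normalized distributions are ordered by $\lst$.
\end{itemize}
\end{lem}
Parts (a) and (b) are immediate from the definition.
Part (c) is Holley's inequality~\cite{holley}, in the form of~\cite[Theorem~2.2]{karlin}.

We also use Strassen's coupling theorem; see~\cite[Theorem~1]{kamae}.
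\begin{lem}\label{lem:strassen}
We have $p\lst p'$ iff there are random variables $x\sim p$ and $x'\sim p'$ with $x\leq x'$ almost surely.
\end{lem}

\section{PROBLEM FORMULATION}
\label{sec:prob}

\subsection{Remote State Estimation, Channel Model, Feedback Link}

The estimation architecture is that of~\cite{sasahara}.
A linear plant has system matrix $\rmA$, output matrix $\rmC$, and Gaussian noise covariances $\rmQ\succeq0$ and $\rmR\succ0$, with $(\rmA,\rmC)$ observable and $(\rmA,\sqrt{\rmQ})$ controllable.
Put
\begin{align*}
 h(\rmX)&\coloneqq\rmA\rmX\rmA^{\sf T}+\rmQ,\\
 \tilde g(\rmX)&\coloneqq\rmX-\rmX\rmC^{\sf T}(\rmC\rmX\rmC^{\sf T}+\rmR)^{-1}\rmC\rmX.
\end{align*}
The sensor runs a steady-state Kalman filter with error covariance $\bar\rmP=\tilde g(h(\bar\rmP))$ and sends its estimate.
Let $\delta_t=0$ if a packet is delivered at time $t$, and $\delta_t=1$ otherwise.
The holding time obeys
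\begin{equation}\label{eq:holding}
 \tau_{t+1}=\delta_{t+1}(\tau_t+1).
\end{equation}
The remote error covariance is $h^{\tau_t}(\bar\rmP)$.
It increases with $\tau_t$, because $\bar\rmP\preceq h(\bar\rmP)$ and $h$ preserves $\preceq$.
We denote its trace by $\cs(\tau_t)$.

The hidden mode $\theta_t$ lies in $\Theta=\{0,\ldots,M\}$.
In slot $t$, the scheduler picks $a_t$ from a finite set $\mcal{A}$ at cost $\ca(a_t)\in\mathbb{R}$.
Then, using fresh randomness at each step,
\begin{enumerate}
\item the mode moves to $\theta_{t+1}\sim P_t(\cdot|\theta_t,a_t)$;
\item $\delta_{t+1}=0$ with probability $\lambda_t(\theta_{t+1},a_t)\in[0,1]$;
\item the scheduler receives $\zeta_{t+1}\sim B(\cdot|\delta_{t+1})$.
\end{enumerate}
The model is \emph{time-invariant} if $P_t$ and $\lambda_t$ do not depend on $t$.

The feedback link $B$ is an arbitrary kernel into a finite alphabet.
It may erase ACKs, flip them, or carry nothing at all.
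ACKs are \emph{reliable} if $\zeta_t=\delta_t$.
We discard unused letters and number the rest in increasing order of $B(\zeta|1)/(B(\zeta|0)+B(\zeta|1))$.
This makes $B$ TP2 without loss of generality.

Our only structural hypothesis is the following one, which~\cite{sasahara,mitsuhashi} also make.
\begin{assum}\label{assum:tp2}
For all $t$ and $a$, the kernel $P_t(\theta'|\theta,a)$ is TP2 in $(\theta,\theta')$, and $\lambda_t(\theta,a)$ is decreasing in $\theta$.
\end{assum}
Those papers further require $(1-\lambda(\theta,a))\rho(\rmA)^2<1$ for all $\theta$ and $a$.
We do not.

\subsection{POMDP Formulation}

A policy $\pi$ is a sequence of kernels $\pi_t(a_t|\zeta_{1:t},a_{0:t-1})$.
Since neither $\tau_t$ nor $\theta_t$ is observed, a belief is a distribution $\mu$ on $\mathbb{Z}_+\times\Theta$.
We write $\beta$ for its mode marginal and, when $\beta(\theta)>0$, write $q_\theta$ for the law of the holding time given $\theta$.
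Primed symbols refer to a second belief $\mu'$.
The pair $(\tau,\beta)$ stands for the belief under which the holding time is known to be $\tau$.

\begin{defin}\label{def:criterion}
A \emph{monotone criterion} $J$ assigns an extended real number to each law of $(a_t,\tau_t)_{t\geq0}$, in such a way that $J(\mcal{L})\leq J(\mcal{L}')$ whenever $\mcal{L}$ and $\mcal{L}'$ admit a coupling with
\begin{equation}\label{eq:pathwise}
 a_t=a'_t\ \text{ and }\ \tau_t\leq\tau'_t\quad\text{for all } t\geq0,\ \text{almost surely}.
\end{equation}
Its value $V_J(\mu)$ is the infimum of $J$ over all policies when $(\tau_0,\theta_0)\sim\mu$.
\end{defin}

Let $c_t\coloneqq\cs(\tau_t)+\ca(a_t)$ and $\gamma\in(0,1)$.
The discounted cost $\Exp[\sum_t\gamma^tc_t]$ is a monotone criterion.
So are the upper long-run average of $\Exp[c_t]$, the risk-sensitive cost $\Exp[\exp\sum_t\gamma^tc_t]$, and the quantiles of $\sum_t\gamma^tc_t$.
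One may add any constraint on the law of the actions, or an upper bound on another monotone criterion, by setting $J=\infty$ when it is violated.

We write $V(\mu)\in(-\infty,\infty]$ for the discounted value, and $Q(\mu,a)$ for the same infimum under the constraint $a_0=a$.
Given $a_0=a$, let $\sigma(\mu,\zeta,a)$ be the probability that $\zeta_1=\zeta$.
When it is positive, let $T(\mu,\zeta,a)$ be the resulting conditional law of $(\tau_1,\theta_1)$.

\begin{prop}\label{prop:bellman}
In a time-invariant model, $V(\mu)=\min_aQ(\mu,a)$ and
\begin{align*}
 Q(\mu,a)={}&\Exp_\mu[\cs(\tau_0)]+\ca(a)\\
 &+\gamma\textstyle\sum_{\zeta}\sigma(\mu,\zeta,a)V(T(\mu,\zeta,a)),
\end{align*}
where the sum is over letters of positive probability.
It is optimal to choose a minimizer of $Q$ at the current belief in every slot.
\end{prop}
This standard fact is proved in the Appendix.

\section{MONOTONICITY PROPERTIES}
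\label{sec:mono}

\subsection{Issue: Hidden Holding Time}

Folding rests on the fact that $\tau_{t+1}$ is a function of $\tau_t$ and $\zeta_{t+1}$, so that the holding time can be kept outside the belief.
An unreliable link puts it back inside, and the MLR order is then lost in one step.

Indeed, take a single mode with $0<\lambda<1$, and a letter $\zeta$ that both outcomes can produce.
The point masses at $\tau=0$ and $\tau=1$ are MLR ordered.
After $\zeta$ is received, they become $(p,1-p,0)$ and $(p,0,1-p)$ on $\{0,1,2\}$, for some $0<p<1$.
These are not MLR comparable.
Nor can we simply use $\lst$ on $(\tau,\theta)$, since Bayes' rule does not preserve it.

\subsection{Core Idea: Virtual Feedback}

We leave the holding time aside and compare entire channel trajectories.
Put $\xi_0\coloneqq\theta_0$ and $\xi_t\coloneqq(\theta_t,\delta_t)$ for $t\geq1$.
For fixed actions, $(\xi_{0:t},\zeta_{1:t})$ has the density
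\begin{equation}\label{eq:weight}
\begin{split}
 w_t=\beta(\theta_0)\prod_{s<t}\big[&P_s(\theta_{s+1}|\theta_s,a_s)\,\Lambda_s(\delta_{s+1}|\theta_{s+1},a_s)\\
 &\times B(\zeta_{s+1}|\delta_{s+1})\big],
\end{split}
\end{equation}
where $\Lambda_s(0|\theta,a)=1-\Lambda_s(1|\theta,a)=\lambda_s(\theta,a)$.

The product form will not matter.
Call a family of probability densities $w_t(\xi_{0:t},\zeta_{1:t}|a_{0:t-1})$, $t\geq0$, a \emph{path law} if integrating $(\xi_{t+1},\zeta_{t+1})$ out of $w_{t+1}$ gives $w_t$ for every $a_t$.
Here $\xi_t$ and $\zeta_t$ may be vectors as in Section~\ref{sec:pre}, with $\zeta_t$ taking finitely many values.
Under a policy $\pi$, the density of $(\xi_{0:t},\zeta_{1:t},a_{0:t-1})$ is $w_t\prod_{s<t}\pi_s$.

A monotone coupling of the two channels would not suffice for our purpose.
To imitate the second scheduler, the first must generate the second one's feedback causally and without seeing $\xi$.
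The next lemma shows that it can.

\begin{lem}\label{lem:virtual}
Let $w$ and $w'$ be path laws with $w_t(\cdot|a_{0:t-1})\ltp w'_t(\cdot|a_{0:t-1})$ for all $t$ and $a_{0:t-1}$.
For every policy $\pi'$, there are a policy $\pi$ and a coupling of $(w,\pi)$ with $(w',\pi')$ under which $a_t=a'_t$ and $\xi_t\leq\xi'_t$ for all $t$, almost surely.
\end{lem}
\begin{proof}
\emph{Step 1: Construction.}
Let $\sigma_t(\zeta_{1:t}|a_{0:t-1})$ and $\sigma'_t(\zeta'_{1:t}|a_{0:t-1})$ be the feedback marginals of $w_t$ and $w'_t$.
Call $(\zeta_{1:t},\zeta'_{1:t},a_{0:t-1})$ an \emph{ordered triple} if $\zeta_{1:t}\leq\zeta'_{1:t}$ and $\sigma_t\sigma'_t>0$.

Fix an ordered triple and an action $a_t$.
Apply Lemma~\ref{lem:tp}(b),(c) to $w_{t+1}$ and $w'_{t+1}$ with the past feedback fixed.
It follows that $\sigma_{t+1}/\sigma_t\lst\sigma'_{t+1}/\sigma'_t$ as laws of the next letter.
Lemma~\ref{lem:strassen} then gives a stochastic matrix $\kappa_t$, depending on the triple and on $a_t$, that vanishes unless $\zeta_{t+1}\leq\zeta'_{t+1}$ and satisfies
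\begin{equation}\label{eq:kappa}
 \sum_{\zeta_{t+1}}\frac{\sigma_{t+1}}{\sigma_t}\,\kappa_t(\zeta'_{t+1}|\zeta_{t+1})=\frac{\sigma'_{t+1}}{\sigma'_t}.
\end{equation}
For all other triples, let $\kappa_t$ be the identity.

The scheduler facing $w$ keeps a virtual record $\zeta'$.
It draws $a_t$ from $\pi'_t(\cdot|\zeta'_{1:t},a_{0:t-1})$, receives $\zeta_{t+1}$, and appends $\zeta'_{t+1}\sim\kappa_t(\cdot|\zeta_{t+1})$ to the record.
To see that this defines a policy, put
\[
 \Pi_t\coloneqq\textstyle\sum_{\zeta'_{1:t}}\prod_{s<t}\kappa_s\prod_{s\leq t}\pi'_s,\qquad \Pi_{-1}\coloneqq1.
\]
Then $\sum_{a_t}\Pi_t=\Pi_{t-1}$.
Hence $\pi_t\coloneqq\Pi_t/\Pi_{t-1}$, chosen arbitrarily where $\Pi_{t-1}=0$, is a policy that induces the same law of $(\xi,\zeta,a)$.

\emph{Step 2: Law of the virtual record.}
The triple at time $t$ has the mass function $\nu_t=\sigma_t\prod_{s<t}\kappa_s\pi'_s$, so that
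\[
 \nu_{t+1}=\nu_t\,\pi'_t\,(\sigma_{t+1}/\sigma_t)\,\kappa_t.
\]
By~\eqref{eq:kappa} and induction, $\nu_t$ is supported on ordered triples.
Summing first over $\zeta_{t+1}$ and then over $\zeta_{1:t}$, the same induction gives
\begin{equation}\label{eq:record}
 \textstyle\sum_{\zeta_{1:t}}\nu_t=\sigma'_t\prod_{s<t}\pi'_s.
\end{equation}

\emph{Step 3: Coupling up to time $t$.}
The factors $\kappa_s$ and $\pi'_s$ do not involve $\xi$.
Given the triple, $\xi_{0:t}$ therefore has the density $w_t/\sigma_t$.
The triple is ordered, so Lemma~\ref{lem:tp}(b),(c) yield $w_t/\sigma_t\lst w'_t/\sigma'_t$.
For each triple, use Lemma~\ref{lem:strassen} to draw $\xi'_{0:t}\geq\xi_{0:t}$ with conditional density $w'_t/\sigma'_t$.
By~\eqref{eq:record}, $(\xi'_{0:t},\zeta'_{1:t},a_{0:t-1})$ has the density $w'_t\prod_{s<t}\pi'_s$, as required.

\emph{Step 4: Infinite horizon.}
The two laws of the infinite trajectories live on a Polish space, so their couplings form a weakly compact set.
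Consider the couplings under which $a_{0:t-1}=a'_{0:t-1}$ and $\xi_{0:t}\leq\xi'_{0:t}$ almost surely.
They form a closed subset.
It is nonempty, since each trajectory in Step~3 can be continued according to its own conditional law.
These subsets decrease with $t$ and hence have a common element.
\end{proof}

The matrices $\kappa_t$ depend only on the two path laws.
They are the same for all plants, costs, and policies $\pi'$.

\subsection{Monotonicity Properties}

\begin{defin}
The \emph{mixed order} $\mu\lmix\mu'$ holds if
\begin{itemize}
\item[(i)] $\beta\lr\beta'$, and
\item[(ii)] $q_\theta\lst q'_{\theta'}$ whenever $\theta\leq\theta'$ and $\beta(\theta)\beta'(\theta')>0$.
\end{itemize}
A belief is \emph{regular} if $\mu\lmix\mu$, that is, if $q_\theta$ is stochastically increasing in $\theta$.
\end{defin}

Every belief $(\tau,\beta)$ is regular.
Moreover, $(\tau,\beta)\lmix(\tau',\beta')$ iff $\tau\leq\tau'$ and $\beta\lr\beta'$.
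Unlike the two orders tried above, the mixed order survives filtering.

\begin{prop}\label{prop:filter}
Under Assumption~\ref{assum:tp2}, if $\mu\lmix\mu'$ and $\zeta\leq\zeta'$, then $T(\mu,\zeta,a)\lmix T(\mu',\zeta',a)$ whenever both sides are defined.
In particular, all beliefs reachable from a regular belief are regular.
\end{prop}
\begin{proof}
The kernel $\Lambda_s$ is TP2, because its cross-difference at $\theta<\theta'$ is $\lambda_s(\theta,a)-\lambda_s(\theta',a)\geq0$.
Thus every factor of~\eqref{eq:weight} other than $\beta$ is MTP2, and Lemma~\ref{lem:tp}(a) gives
\begin{equation}\label{eq:ordered}
 w_t\ltp w'_t\quad\text{for all } t \text{ and } a_{0:t-1}.
\end{equation}

Take $t=1$ and fix the feedback at $\zeta$ and $\zeta'$.
For modes $i<j$, multiply both weights by $\Ind\{\theta_1\in\{i,j\}\}$.
By Lemma~\ref{lem:tp}, the conditional probability of $j$ within $\{i,j\}$ is at least as large under the second posterior as under the first.
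This is the MLR inequality for $(i,j)$.
If either posterior gives no mass to $\{i,j\}$, that inequality is trivial.
Hence (i) holds.

For (ii), fix in addition modes $\theta_1\leq\theta'_1$ of positive posterior probability.
Lemmas~\ref{lem:tp} and~\ref{lem:strassen} couple the remaining variables so that $(\theta_0,\delta_1)\leq(\theta'_0,\delta'_1)$.
Given these, $\tau_0$ and $\tau'_0$ have the laws $q_{\theta_0}\lst q'_{\theta'_0}$, so they can be drawn with $\tau_0\leq\tau'_0$.
Then $\tau_1\leq\tau'_1$ by~\eqref{eq:holding}.

The last claim follows by taking $\mu=\mu'$ and $\zeta=\zeta'$ in each slot.
\end{proof}

We now state the main result.

\begin{theorem}\label{thm:main}
Let Assumption~\ref{assum:tp2} hold, let $B$ be any feedback link, and let $\mu\lmix\mu'$.
For every policy $\pi'$ started from $\mu'$, there is a policy $\pi$ started from $\mu$ such that the two systems admit a coupling with
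\[
 a_t=a'_t\ \text{ and }\ \tau_t\leq\tau'_t\quad\text{for all } t\geq0,\ \text{almost surely}.
\]
Consequently, $V_J(\mu)\leq V_J(\mu')$ for every monotone criterion $J$.
In particular, $V(\mu)\leq V(\mu')$ and $Q(\mu,a)\leq Q(\mu',a)$ for all $a$.
\end{theorem}
\begin{proof}
By~\eqref{eq:ordered} and Lemma~\ref{lem:virtual}, there are a policy $\pi$ and a coupling with equal actions, $\theta_0\leq\theta'_0$, and $\delta_t\leq\delta'_t$ for all $t$.
Given the two trajectories, draw $\tau_0\leq\tau'_0$ with laws $q_{\theta_0}$ and $q'_{\theta'_0}$.
This is possible by (ii) and Lemma~\ref{lem:strassen}.
Each system then has the correct law, because $\tau_0$ is independent of $(\xi,\zeta,a)$ given $\theta_0$.

The right side of~\eqref{eq:holding} increases with $\tau_t$ and with $\delta_{t+1}$, so $\tau_t\leq\tau'_t$ for all $t$.
By Definition~\ref{def:criterion}, $J$ is no larger under $(\mu,\pi)$ than under $(\mu',\pi')$.
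Taking the infimum over $\pi'$ completes the proof.
\end{proof}

For a time-invariant model with reliable ACKs and known holding times, the last assertion contains Theorem~1 of~\cite{sasahara} and Theorem~1 of~\cite{mitsuhashi}, without their stability condition.

\subsection{Necessity of the Order Conditions}

The MLR order is usually adopted because Bayes' rule preserves it.
That does not make it necessary.
A belief that is much better overall might be expected to compensate for a small reversal of one likelihood ratio.
The next theorem shows that no such compensation is possible in general.

\begin{theorem}\label{thm:necessity}
Fix $\Theta$ and $\gamma\in(0,1)$.
All models below have reliable ACKs.
\begin{itemize}
\item[(a)] Let $\mu$ and $\mu'$ be regular, and suppose that $\mu\lmix\mu'$ fails.
Then $V_J(\mu')<V_J(\mu)$ for some monotone criterion $J$ and some time-invariant model satisfying Assumption~\ref{assum:tp2}.
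\item[(b)] Suppose that $\beta\lr\beta'$ fails.
Then there is a time-varying model with a scalar plant, satisfying Assumption~\ref{assum:tp2}, in which
\begin{equation}\label{eq:reversal}
 V(\tau,\beta')<V(\tau,\beta)<\infty\quad\text{for all }\tau.
\end{equation}
\item[(c)] Let $P$ be a stochastic matrix on $\Theta$ that is not TP2.
Then~\eqref{eq:reversal} holds for some $\beta\lr\beta'$ in a time-varying model that has $P_0=P$ and otherwise satisfies Assumption~\ref{assum:tp2}.
\end{itemize}
\end{theorem}

By Theorem~\ref{thm:main} and part (a), two regular beliefs admit the pathwise comparison in every model satisfying Assumption~\ref{assum:tp2} if and only if $\mu\lmix\mu'$.

The proof amplifies the reversal through an auxiliary \emph{quitting problem}.
A hidden class is low, middle, or high.
A hidden bit $E$ equals $0$ in the low class and $1$ in the high class, and is random in the middle class.
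The controller sees one probe in each round $k=0,\ldots,n$:
\begin{itemize}
\item Probe $0$ fails iff the class is high.
\item Probes $1,\ldots,n$ never fail in the low class. In the other classes they fail with probability $\epsilon$, independently of each other and of $E$.
\end{itemize}
After probe $k$, the controller may quit and pay $L_k$.
If $k\geq1$ and probe $k$ has failed, quitting costs an additional $D_k\geq1$.
A controller that never quits pays $E$.

\begin{lem}\label{lem:quitting}
Consider two priors under which the middle class has positive probability.
Let $y$ and $y'$ be their probabilities of $E=1$ given that class, and suppose that $y>y'$.
Then there are $n\geq1$, $\epsilon\in(0,1)$, and $L_0,\ldots,L_n\geq0$ such that, for all $D_k\geq1$, the optimal expected payment is strictly smaller under the second prior.
\end{lem}
\begin{proof}
Under the first prior, let $m>0$ be the probability of the middle class given that the class is not high.
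Choose $n\geq1$ with $(1-m/2)^{n+1}<y-y'$, and put $\epsilon=1/(2n)$.
If probes $0,\ldots,k$ all succeed, the middle class has the posterior probability
\[
 m_k=\frac{m(1-\epsilon)^k}{1-m+m(1-\epsilon)^k}\geq m(1-k\epsilon)\geq\frac m2.
\]
Define $L_n=m_ny$, $G_n=(1-m_n)y$, and
\begin{align*}
 L_{k-1}&=L_k+\epsilon m_{k-1}G_k,\\
 G_{k-1}&=\epsilon(1-m_{k-1})G_k.
\end{align*}
Then $0\leq G_k\leq1$ and $L_1\leq L_0$. Moreover,
\begin{equation}\label{eq:gap}
 G_0=\epsilon^ny\textstyle\prod_{k=0}^n(1-m_k)<\epsilon^n(y-y').
\end{equation}

\emph{First prior.}
We claim that the optimal cost of declining to quit in round $k$ is $L_k$ if all probes have succeeded, and $L_k+G_k$ if the class is known to be middle.
For $k=n$, these costs are $m_ny$ and $y$, as claimed.

Suppose that the claim holds for some $k\geq1$, and that the class is not high.
Any failure reveals the middle class.
Since $0\leq G_k\leq D_k$, it is optimal to quit if probe $k$ succeeds, at cost $L_k$, and to go on if it fails, at cost $L_k+G_k$.
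In the two situations of the claim for round $k-1$, probe $k$ fails with probability $\epsilon m_{k-1}$ and $\epsilon$, respectively.
The resulting costs are $L_{k-1}$ and $L_k+\epsilon G_k=L_{k-1}+G_{k-1}$.
This proves the claim.

In the high class, the later probes behave as in the middle class and $E=1$, so going on costs at least $L_0+G_0$.
Whatever probe $0$ shows, the optimal payment is therefore exactly $L_0$.

\emph{Second prior.}
Quit in round $0$ if probe $0$ fails, and otherwise at the first success among probes $1,\ldots,n$.
This rule pays $L_0$ in the high class and $L_1\leq L_0$ in the low class.
In the middle class it pays $L_0+G_0$ on average under the first prior, by the recursion above.
It reaches the terminal payment with probability $\epsilon^n$, so under the second prior it pays
\[
 L_0+G_0-\epsilon^n(y-y').
\]
This is less than $L_0$ by~\eqref{eq:gap}.
\end{proof}

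We now prove Theorem~\ref{thm:necessity}.

\begin{proof}
\emph{Choice of the classes.}
We select modes $i\leq j$ and call $\theta$ low, middle, or high according as $\theta<i$, $i\leq\theta\leq j$, or $\theta>j$.
The bit is
\[
 E=\max\{\Ind\{\theta>j\},\ \Ind\{\theta\geq u\}\Ind\{\tau_0\geq\ell\}\}
\]
for suitable $u\in\{i,j\}$ and $\ell\geq0$.

Suppose that $\beta\lr\beta'$ fails.
Then $\beta'/(\beta+\beta')$ is not increasing on the support of $\beta+\beta'$.
Hence two consecutive points $i<j$ of that support satisfy $\beta(i)\beta'(j)<\beta(j)\beta'(i)$.
Take $(u,\ell)=(j,0)$, so that $E=\Ind\{\theta\geq j\}$.
The middle class has positive probability under both priors, and
\[
 y=\frac{\beta(j)}{\beta(i)+\beta(j)}>\frac{\beta'(j)}{\beta'(i)+\beta'(j)}=y'.
\]

Suppose instead that $\mu$ and $\mu'$ are regular and (ii) fails.
Then there are $i\leq j$ and $\ell$ with $\beta(i)\beta'(j)>0$ and $q_i([\ell,\infty))>q'_j([\ell,\infty))$.
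Choose them with $j-i$ minimal, and take $u=i$.
By regularity and minimality, $\beta$ vanishes on $(i,j]$ and $\beta'$ vanishes on $[i,j)$.
Thus $y=q_i([\ell,\infty))>q'_j([\ell,\infty))=y'$.

In both cases, Lemma~\ref{lem:quitting} supplies $n$, $\epsilon$, and the prices $L_k$.

\emph{Part (a).}
Let the mode be constant.
An action consists of a binary flag and one of three tests, whose failure probabilities are $\Ind\{\theta>j\}$, $\epsilon\Ind\{\theta\geq i\}$, and $\Ind\{\theta\geq u\}$.
This model is time-invariant and satisfies Assumption~\ref{assum:tp2}.

Set $J=\infty$ unless, almost surely, the first test is used in slot $0$, the second in slots $1,\ldots,n$, and the third in slot $n+1$.
Otherwise let $J$ be the expected payment in the quitting problem with $D_k=1$, read as follows.
Probe $k$ fails iff $\delta_{k+1}=1$.
The first raised flag among $a_1,\ldots,a_{n+1}$, say in $a_{k+1}$, means quitting in round $k$.
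The terminal payment is $\max\{\delta_1,\delta_{n+2}\Ind\{\tau_0\geq\ell\}\}$, which equals $E$.

Since $\delta_t=\Ind\{\tau_t>0\}$ for $t\geq1$, the payment is increasing in the holding times for fixed actions.
Hence $J$ is a monotone criterion.
All relevant flags are chosen before $\delta_{n+2}$ is seen, so $V_J$ is the value of the quitting problem.
Lemma~\ref{lem:quitting} gives the claim.

\emph{Part (b).}
Here $E=\Ind\{\theta\geq j\}$ with $j\geq1$.
Let $\mcal{A}=\{\varnothing,0,\ldots,n\}$ and $N=3n+6$.
In every slot the mode stays unchanged and the packet is delivered, with three exceptions, where $k=0,\ldots,n$:
\begin{itemize}
\item In slot $3k+1$, the packet serves as probe $k$.
\item In slot $3k+2$, action $k$ resets the mode to $0$. If $k\geq1$, it also loses the packet.
\item In slots $N-2$ and $N-1$, the packet is lost iff $\theta\geq j$.
\end{itemize}
Assumption~\ref{assum:tp2} holds, and $\tau_t\leq2$ for $t\geq1$.
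The value $2$ occurs only in two ways: at time $3k+3$, if action $k\geq1$ follows a failed probe $k$, and at time $N$, if $E=1$ and the mode was never reset.

Take a scalar plant with $\rmC=\rmQ=\rmR=1$.
Put $\Delta=h(\bar\rmP)-\bar\rmP>0$ and $U=(1+\rmA^2)\Delta$.
Then $\cs(1)-\cs(0)=\Delta$ and $\cs(2)-\cs(0)=U$.
Set $\ca(\varnothing)=0$ and $\ca(k)=U\gamma^{N-3k-2}L_k$.

Subtract the constant $\cs(\tau)+\gamma\cs(0)/(1-\gamma)$ from the discounted cost and divide by $U$.
Times $t\geq1$ with $\tau_t=1$ then contribute at most $1/((1+\rmA^2)(1-\gamma))$ in total.
Disregard this contribution for the moment.
A paid action outside its own slot, or after a reset, is useless.
The optimal cost is therefore $\gamma^N$ times the value of the quitting problem with $D_k=\gamma^{3k+3-N}\geq1$.
By Lemma~\ref{lem:quitting}, it is smaller under $\beta'$ than under $\beta$, by a positive amount that does not depend on $\rmA$.
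For large $\rmA$, this amount exceeds the disregarded contribution, and~\eqref{eq:reversal} follows.

\emph{Part (c).}
There are modes $\theta<\theta'$ for which $P(\cdot|\theta)\lr P(\cdot|\theta')$ fails.
Build the model of (b) for these two rows, and replace its identity kernel in slot $0$ by $P$.
Then~\eqref{eq:reversal} holds for the point masses at $\theta$ and $\theta'$, which are MLR ordered.
\end{proof}

\subsection{Threshold Property of Optimal Stopping Policy}

Consider a time-invariant model in which the scheduler may also stop, paying $c_{\rm stop}\in\mathbb{R}$ in place of all remaining costs.
Let $Q_{\rm go}(\mu)$ be the optimal discounted cost among policies that do not stop at time $0$.
Prop.~\ref{prop:bellman} and its proof apply with $Q(\mu,{\rm stop})=c_{\rm stop}$.
It is thus optimal to stop when the belief first enters
\[
 \mcal{S}\coloneqq\{\mu:Q_{\rm go}(\mu)\geq c_{\rm stop}\}.
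\]

\begin{theorem}\label{thm:threshold}
In a time-invariant model satisfying Assumption~\ref{assum:tp2}, with any feedback link, $\mu\in\mcal{S}$ and $\mu\lmix\mu'$ imply $\mu'\in\mcal{S}$.

If $M=1$, write a regular belief as $(b,q_0,q_1)$, where $b=\beta(1)$ and $q_0\lst q_1$.
There is a threshold $b_{\rm th}(q_0,q_1)\in[0,1]$, decreasing in each argument with respect to $\lst$, such that the policy stops for $b>b_{\rm th}$ and continues for $b<b_{\rm th}$.
\end{theorem}
\begin{proof}
Regard stopping as an action with the same kernels as some other action, and let $N$ be the time of its first use.
Since $N$ depends only on the actions,
$\Exp[\sum_{t<N}\gamma^tc_t+\gamma^Nc_{\rm stop}]$
under the constraint $N\geq1$ is a monotone criterion.
Theorem~\ref{thm:main} gives $Q_{\rm go}(\mu)\leq Q_{\rm go}(\mu')$, which is the first claim.

For $M=1$, regular beliefs satisfy $(b,q_0,q_1)\lmix(b',q'_0,q'_1)$ whenever $b\leq b'$, $q_0\lst q'_0$, and $q_1\lst q'_1$.
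The second claim follows with $b_{\rm th}\coloneqq\inf\{b:(b,q_0,q_1)\in\mcal{S}\}$, where the infimum of the empty set is taken to be $1$.
\end{proof}

By Prop.~\ref{prop:filter}, a scheduler that knows its initial holding time meets only regular beliefs.
With reliable ACKs, $q_0$ and $q_1$ are the point mass at $\tau$, and we recover the decreasing threshold $b_{\rm th}(\tau)$ of~\cite{sasahara}.

\subsection{Other Channels and Sensors}

Lemma~\ref{lem:virtual} uses neither the Markov property nor finiteness of $\Theta$.
This yields the following extensions, which are proved in the Appendix.

\begin{prop}\label{prop:extensions}
Let $\beta\lr\beta'$, and let the initial holding times be known, with $\tau_0\leq\tau'_0$.
The conclusion of Theorem~\ref{thm:main} holds after each of the following changes to a model satisfying Assumption~\ref{assum:tp2}.
\begin{itemize}
\item[(a)] The feedback has a fixed delay.
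\item[(b)] An ACK is sent only after a delivery, and it arrives with the same mode-dependent probability $\lambda_t(\theta,a)$ as the packet. Otherwise the scheduler hears nothing.
\item[(c)] The sensor sends raw measurements to a remote Kalman filter. Here $\tau_t\leq\tau'_t$ is replaced throughout by $\rmP_t\preceq\rmP'_t$ for the remote error covariances.
\item[(d)] One scheduler serves several sensors whose channels and feedback links are independent for fixed actions. The hypotheses and the conclusion are read sensor by sensor.
\item[(e)] The mode is real-valued, $\beta$ and $\beta'$ are densities, and $P_t$ is a TP2 density. This includes first-order Gauss--Markov Rayleigh fading.
\item[(f)] The mode is an uncontrolled process alternating between $0$ and $1$ with independent sojourns, the first of which begins at time $0$. The sojourn laws $f_0,f_1$ are positive on $\{1,2,\ldots\}$, the ratios $r_i(k)=f_i(k+1)/f_i(k)$ increase with $k$, and $f_0(1)f_1(1)\leq r_0(1)r_1(1)$.
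\end{itemize}
\end{prop}

For geometric sojourns, the condition in (f) is exactly TP2 of the mode kernel.
It also admits power-law sojourns.
The link between log-convex lifetimes and positive dependence is due to Burton and Waymire~\cite{burton}, who treated renewal processes.

\section{NUMERICAL EXAMPLE}
\label{sec:num}

We first take the channel used in~\cite{sasahara}, with $\lambda(0)=0.9$, $\lambda(1)=0.2$, $P(0|0)=0.9$, and $P(1|1)=1$.
Suppose that each ACK is lost with probability $1/2$, and that a lost ACK cannot be told from a lost packet.
Compare the initial states $(\tau,b)=(0,0)$ and $(1,1/2)$.
The first ACK arrives with probability $0.415$ and $0.2575$, respectively.
Virtual feedback therefore records a received ACK with probability $103/166$, and records silence otherwise.

If both systems hear silence, their beliefs in mode $1$ become $2/13$ and $2/3$.
In both, the packet was lost with probability $2/11$ given mode $0$, and $8/9$ given mode $1$.
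A loss means $\tau=1$ in the first system and $\tau=2$ in the second.
The two beliefs are ordered by $\lmix$, although their holding-time marginals are not MLR comparable.

We next illustrate Theorem~\ref{thm:necessity} with
\[
 \beta=(1/2,\,1/10,\,2/5),\qquad\beta'=(0,\,1/2,\,1/2).
\]
Both nontrivial tail probabilities are strictly smaller under $\beta$, but the MLR inequality fails at $(i,j)=(1,2)$, where $y=4/5$ and $y'=1/2$.
Here $n=1$ and $\epsilon=1/2$ already satisfy~\eqref{eq:gap}, and they give $L_1=4/15$ and $L_0=2/5$.
The optimal payment under $\beta$ is $L_0=24/60$.
Under the stochastically worse prior $\beta'$, it is at most $L_1/2+y'/2=23/60$.

\section{CONCLUSION}
\label{sec:conc}

For TP2 channels with ordered success probabilities, monotonicity of the scheduling problem holds along sample paths.
It needs neither reliable ACKs, nor a stability condition, nor discounting.
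On regular beliefs, the mixed order describes exactly when this comparison is valid in all such models.

Our counterexamples for the discounted additive cost use time-varying kernels, while the time-invariant ones use a more general criterion.
We have not determined whether an order weaker than MLR suffices when the model is time-invariant and the cost is discounted and additive.
Our threshold result concerns stopping only, and we make no claim about monotone choices among the other actions.

\appendix

We first prove Prop.~\ref{prop:bellman}.

\begin{proof}
Stage costs are bounded below, so all expectations are well defined.
A policy consists of a law for $a_0$ and one continuation policy for each pair $(a_0,\zeta_1)$.
Given this pair, what remains is the original problem with initial belief $T(\mu,\zeta_1,a_0)$.
The finitely many continuations can be optimized separately, which gives the formula for $Q$.
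Randomizing $a_0$ only averages costs, so $V=\min_aQ$.

Let $\mu_n$ be the belief at time $n$ under a policy that always minimizes $Q$.
Iterating the equation gives
\[
 V(\mu)=\Exp\big[\textstyle\sum_{t<n}\gamma^tc_t+\gamma^nV(\mu_n)\big].
\]
Since $V$ is bounded below, letting $n\to\infty$ shows that this policy costs at most $V(\mu)$.
\end{proof}

We next prove Prop.~\ref{prop:extensions}.

\begin{proof}
By the proof of Theorem~\ref{thm:main}, it suffices to verify~\eqref{eq:ordered} and the monotonicity of the error recursion.

(a) With delay $d$, the feedback factor is $B(\zeta_s|\delta_{s-d})$ for $s>d$, and a function of $\zeta_s$ alone for $s\leq d$.
Both are MTP2.

(b) Let $\zeta=0$ denote a received ACK.
The pair $(\delta,\zeta)$ lies in the chain $(0,0)<(0,1)<(1,1)$, with probabilities $\lambda^2$, $\lambda(1-\lambda)$, and $1-\lambda$.
For $\lambda\geq\lambda'$, the three cross-differences are
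\begin{gather*}
 \lambda\lambda'(\lambda-\lambda'),\qquad(1-\lambda)(1-\lambda')(\lambda-\lambda'),\\
 \lambda^2(1-\lambda')-(\lambda')^2(1-\lambda).
\end{gather*}
All are nonnegative, so this factor is MTP2 in $(\theta,\delta,\zeta)$.

(c) The path law is unchanged.
Now $\rmP_{t+1}$ equals $\tilde g(h(\rmP_t))$ if $\delta_{t+1}=0$, and $h(\rmP_t)$ otherwise~\cite{sinopoli}.
The matrix $\tilde g(\rmX)$ is the $\preceq$-minimum over $K$ of $(I-K\rmC)\rmX(I-K\rmC)^{\sf T}+K\rmR K^{\sf T}$.
Hence $\tilde g$ preserves $\preceq$ and $\tilde g(\rmX)\preceq\rmX$.
The recursion is therefore increasing in $\rmP_t$ and in $\delta_{t+1}$.

(d) The path law is the product of the individual ones, and Lemma~\ref{lem:tp}(a) applies.

(e) Formula~\eqref{eq:weight} remains valid for densities.
For Gauss--Markov fading, the transition density of the envelope from $r$ to $r'$ is Rician.
It is a function of $r$, times a function of $r'$, times $I_0(crr')$, where $c\geq0$ and $I_0$ is the modified Bessel function.
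The last factor has the form $\sum_k\alpha_kr^{2k}(r')^{2k}$ with $\alpha_k\geq0$, so it is TP2 by the Cauchy--Binet formula.
Taking $\theta=-r$ preserves TP2 and makes higher modes worse.

(f) Given $\theta_0$, the probability of $\theta_{0:t}$ is a product over its maximal constant runs.
A completed run of mode $i$ and length $k$ contributes $f_i(k)$.
The last run contributes $F_i(k)\coloneqq\sum_{l\geq k}f_i(l)$.
Put $\eta_i(l)\coloneqq\log r_i(l-1)-\log r_i(l-2)\geq0$ for $l\geq3$, and
\begin{align*}
 u_i(k)&\coloneqq\exp\textstyle\sum_{l=3}^k(k-l+1)\eta_i(l),\\
 v_i(k)&\coloneqq f_i(1)F_i(k)/f_i(k).
\end{align*}
Then
\begin{align*}
 f_i(k)&=f_i(1)\,r_i(1)^{k-1}u_i(k),\\
 F_i(k)&=r_i(1)^{k-1}u_i(k)\,v_i(k).
\end{align*}
We have $v_i(1)=1$, and $v_i$ is increasing because
\[
 F_i(k)/f_i(k)=1+r_i(k)+r_i(k)r_i(k+1)+\cdots.
\]

A run of length $k$ contains $k-l+1$ intervals of length $l$.
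The path probability is therefore a product of three kinds of factors:
\begin{itemize}
\item for each adjacent pair, $r_i(1)$ if the pair is $(i,i)$, and $f_i(1)$ if it is $(i,1-i)$;
\item for each $i$ and each interval $I\subset\{0,\ldots,t\}$ of length $l\geq3$, the factor $e^{\eta_i(l)}$ if $\theta\equiv i$ on $I$;
\item for each $i$ and each interval $I$ of length $l\geq2$ ending at $t$, the factor $v_i(l)/v_i(l-1)$ if $\theta\equiv i$ on $I$.
\end{itemize}
Factors of the first kind are TP2, since $f_0(1)f_1(1)\leq r_0(1)r_1(1)$.
The others have the form $e^{c\chi}$ with $c\geq0$ and $\chi=\Ind\{\theta\equiv i\text{ on }I\}$.
They are MTP2, because $\chi(x\wedge y)+\chi(x\vee y)\geq\chi(x)+\chi(y)$ for binary strings $x$ and $y$.
Lemma~\ref{lem:tp}(a) now gives~\eqref{eq:ordered}.
\end{proof}

\end{document}
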